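# FIXED-POINT-FREE MULTIVALUED $k$-STRICTLY PSEUDONONSPREADING MAPPINGS IN HADAMARD SPACES AND A CHARACTERIZATION OF $\mathbb R$-TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a multi-valued $k$-strictly pseudononspreading self-mapping of a bounded Hadamard space must have a fixed point. We show that the answer is negative for every $k\in(0,1)$, even for mappings with finite values. Counterexamples exist on every Hadamard space of geometric dimension at least $N\ge2$ when $1/N<k<1$, and on one compact two-dimensional Hadamard space for all $k\in(0,1)$. For $1/2<k<1$, we prove that a Hadamard space has the fixed point property for these mappings, with closed bounded values, if and only if it is an $\mathbb R$-tree without geodesic rays. On a bounded Hadamard space, a fixed point does exist if $k=0$, or if $k<1$ and some point has a gate in every value. An application to minimization problems and two explicit examples are given.

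2020 *Mathematics Subject Classification.* 47H04, 47H09, 47H10, 53C23.

*Key words and phrases.* Strictly pseudononspreading mapping, fixed point property, Hadamard space, $\mathbb R$-tree, gate, root lattice.

## 1. Introduction

Let $(X,d)$ be a metric space. We write $CB(X)$ for the collection of its nonempty closed bounded subsets, with the Hausdorff metric
$$\mathcal H(A,B)=\max\Big\{\sup_{x\in A}\operatorname{dist}(x,B),\ \sup_{y\in B}\operatorname{dist}(y,A)\Big\}.$$
For $T:X\to CB(X)$, we put $\rho(x)=\operatorname{dist}(x,Tx)$ and $F(T)=\{x:x\in Tx\}$. A point $g\in U$ is the *gate* of $a\in X$ in $U\subset X$ if
$$d(a,z)=d(a,g)+d(g,z)\quad\text{for all }z\in U.$$
We call $a$ a *global key* of $T$ if it has a gate in $Tx$ for every $x\in X$. For instance, every point is a global key of a single-valued mapping.

**Definition 1.1.** Let $k\in[0,1)$. A mapping $T:X\to CB(X)$ is *$k$-strictly pseudononspreading* if, for all $x,y\in X$,
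$$\begin{aligned}(2-k)\mathcal H^2(Tx,Ty)\le{}& k\,d^2(x,y)+(1-k)\big[\operatorname{dist}^2(y,Tx)+\operatorname{dist}^2(x,Ty)\big]\\&+k\big[\rho^2(x)+\rho^2(y)\big].\end{aligned}\tag{1.1}$$
It is *nonspreading* if this holds with $k=0$. We say that $X$ has *property $(F_k)$* if every $k$-strictly pseudononspreading $T:X\to CB(X)$ has a fixed point.

No continuity is required in this definition.

In 2008, Kohsaka and Takahashi [13] introduced single-valued nonspreading mappings and proved a fixed point theorem for them. In 2011, Osilike and Isiogugu [20] added the parameter $k$ in Hilbert spaces. There, the single-valued case falls under the theory of widely more generalized hybrid mappings of Kawasaki and Takahashi [9]. In Hadamard spaces, the following is known for $k=0$.

**Theorem 1.2** (see Kohsaka [12])**.** *If $X$ is a bounded Hadamard space and $t:X\to X$ is nonspreading, then $F(t)\neq\emptyset$.*

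For nonexpansive mappings, existence survives the passage to compact values. This was shown by Lim [16] for bounded closed convex subsets of uniformly convex Banach spaces, and by Dhompongsa, Kaewkhao and Panyanak [7] for bounded Hadamard spaces. Continuous multi-valued mappings behave differently. They can be fixed-point-free on a disc (Strother [24]), and among Peano continua only dendrites have the fixed point property for them (Plunkett [22]). For continuous single-valued mappings, complete $\mathbb R$-trees without rays have the fixed point property (see Kirk [10]).

In 2012, Samanmit and Panyanak [23] introduced keys and the gate condition in $\mathbb R$-trees. In 2015, Phuengrattana [21] used them to approximate fixed points of mappings satisfying (1.1) in $\mathbb R$-trees. In 2022, Abass, Cholamjiak, Izuchukwu, Jolaoso and Narain [1] studied a Halpern-type proximal algorithm for such mappings in arbitrary Hadamard spaces. Their gate condition concerns the fixed points only, but their algorithm takes the gate of the key in each value it meets. This is the reason for our notion of a global key.

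The convergence theorems of [1, 21] assume that fixed points exist. This leads to the following question.

*Which Hadamard spaces have property $(F_k)$? In particular, is existence lost in the passage from $\mathbb R$-trees to Hadamard spaces, and do gates restore it?*

Our contributions are as follows.

- If $X$ is a Hadamard space of geometric dimension at least $N\ge2$ and $1/N<k<1$, then $(F_k)$ fails, even for mappings with finite values (Theorem 3.5). So the analogue of Lim's theorem is false for every $k\in(0,1)$, already on a Euclidean ball of sufficiently large dimension.
- There is a compact Hadamard space of dimension two on which $(F_k)$ fails for every $k\in(0,1)$ (Theorem 3.6). This range cannot be enlarged, since bounded Hadamard spaces have $(F_0)$ (Proposition 3.9).
- Complete $\mathbb R$-trees without geodesic rays have $(F_k)$ for all $k<1$ (Theorem 3.7). For $1/2<k<1$, no other Hadamard space does (Corollary 3.10). This is a metric counterpart of Plunkett's theorem.
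- On a bounded Hadamard space, a $k$-strictly pseudononspreading mapping with a global key has a fixed point for every $k<1$ (Theorem 3.8). In particular, Theorem 1.2 extends from $k=0$ to all $k<1$.

The counterexamples come from a translation of the flat torus of the root lattice $A_{N-1}$. Along this translation, the squared distance is convex up to an error $2/N$, even across the cut locus.

## 2. Preliminaries

A *Hadamard space* is a nonempty complete CAT(0) space. Any two of its points $x,y$ are joined by a unique segment $[x,y]$, and $(1-\beta)x\oplus\beta y$ denotes the point of this segment at distance $\beta d(x,y)$ from $x$. A nonempty closed convex subset is again a Hadamard space, so it suffices to consider mappings defined on the whole space. A *geodesic ray* is an isometric copy of $[0,\infty)$.

The *geometric dimension* $\dim X$ is the supremum of the topological dimensions of the compact subsets of $X$. The Hadamard spaces with $\dim X\le1$ are exactly the complete $\mathbb R$-trees [6, 11]. In an $\mathbb R$-tree, $[x,y]\subset[x,z]\cup[z,y]$ for all $x,y,z$.

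We shall use the inequality $\operatorname{dist}(z,B)\le\operatorname{dist}(z,A)+\mathcal H(A,B)$, and the completeness of $(CB(X),\mathcal H)$ for complete $X$.

**Lemma 2.1** ([3, 4, 5])**.** *Let $X$ be a Hadamard space, $x,y,z,u,v\in X$ and $\beta\in[0,1]$. Then:*

1. *$d^2((1-\beta)x\oplus\beta y,z)\le(1-\beta)d^2(x,z)+\beta d^2(y,z)-\beta(1-\beta)d^2(x,y)$.*
2. *$d^2(x,v)+d^2(y,u)\le d^2(x,u)+d^2(y,v)+2d(x,y)d(u,v)$.*
3. *The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $d^2(x,z)\ge d^2(x,P_Cx)+d^2(P_Cx,z)$ for $z\in C$.*
4. *Let $\{x_n\}$ be bounded, and let $E$ be either a finite average of the functions $d^2(x_n,\cdot)$ or their upper limit. Then $E$ has a minimizer $p$, and $E(z)\ge E(p)+d^2(p,z)$.*

**Lemma 2.2** (Kleiner [11, Theorem 7.1]; see also the proof of [6, Theorem 1.3])**.** *Let $X$ be a Hadamard space with $\dim X\ge N$, and let $\omega$ be a nonprincipal ultrafilter on $\mathbb N$. There are $\lambda_j>0$ and $o_j\in X$ such that the ultralimit $X_\omega=\lim_\omega(X,\lambda_jd,o_j)$, which is a Hadamard space, contains an isometric copy of $\mathbb R^N$.*

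**Lemma 2.3** (Nash [19], Kuiper [15])**.** *If a closed Riemannian manifold of dimension $N-1$ embeds smoothly in $\mathbb R^N$, then it has a $C^1$ embedding in $\mathbb R^N$ whose differential preserves the length of every tangent vector.*

**Lemma 2.4** (Berestovskii; see [5, Theorem II.3.14])**.** *Let $G$ be a finite connected metric graph with no cycle shorter than $2\pi R$. Collapse $\{0\}\times G$ to a point in $[0,R]\times G$, and put*
$$d^2\big((r,g),(r',g')\big)=(r-r')^2+4rr'\sin^2\frac\theta2,\qquad\theta=\min\Big\{\pi,\frac{d_G(g,g')}R\Big\}.$$
*The resulting cone is a compact Hadamard space.*

## 3. Main results

For an integer $N\ge2$, let
$$V=\Big\{v\in\mathbb R^N:\sum_iv_i=0\Big\},\qquad\Lambda=V\cap\mathbb Z^N,\qquad s=e_1-\frac1N(1,\dots,1).$$
We write $\|\cdot\|$ for the Euclidean norm and put $|v|=\operatorname{dist}(v,\Lambda)$. Thus $|v-w|$ is the distance in the flat torus $Y=V/\Lambda$. We also set $L=2\sqrt N$.

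The proof of the first lemma uses a rounding argument familiar from discrete convex analysis [18].

**Lemma 3.1.** *We have $|s|^2=1-1/N$. Moreover, every $v\in V$ satisfies $|v|\le\sqrt N$ and*
$$|v+s|^2+|v-s|^2\ge2|v|^2-\frac2N.\tag{3.1}$$

*Proof.* The fractional parts of the $v_i$ add up to an integer $r\in[0,N-1]$. Replacing $r$ coordinates by $\lfloor v_i\rfloor+1$ and the others by $\lfloor v_i\rfloor$ gives a point of $\Lambda$. Hence $|v|\le\sqrt N$.

The points of $s+\Lambda$ are the vectors $p-\frac1N(1,\dots,1)$ with $p\in\mathbb Z^N$ and $\sum p_i=1$. Expanding the square, and arguing in the same way for $-s$, we get
$$|v-s|^2=\min_{\sum p_i=1}\|v-p\|^2-\frac1N,\qquad|v+s|^2=\min_{\sum q_i=-1}\|v-q\|^2-\frac1N,$$
where $p,q\in\mathbb Z^N$. Taking $v=0$ gives the value of $|s|^2$.

Let $p,q$ attain these minima. The coordinates of $p+q$ have sum zero, so an even number of them are odd. Round half of the noninteger coordinates of $(p+q)/2$ up and the other half down. This gives $\lambda\in\Lambda$, and $\lambda'=p+q-\lambda$ also lies in $\Lambda$. The number $\lambda_i-\lambda_i'$ is $0$ if $p_i-q_i$ is even and $\pm1$ otherwise. Therefore $\|\lambda-\lambda'\|\le\|p-q\|$. Since $\lambda+\lambda'=p+q$, the parallelogram law yields
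$$2|v|^2\le\|v-\lambda\|^2+\|v-\lambda'\|^2\le\|v-p\|^2+\|v-q\|^2,$$
which is (3.1). $\square$

**Definition 3.2.** An *$(N,\varepsilon)$-model* in a metric space $X$ consists of a nonempty finite set $M\subset X$ and a mapping $\sigma:X\to Y$ such that:

(A) $|\sigma(x)-\sigma(y)|\le d(x,y)+\varepsilon$ whenever $x$ and $y$ are within distance $L$ of $M$;

(B) for all $p\in M$ and $v\in Y$, there is $q\in M$ with $|\sigma(q)-v|\le\varepsilon$ and $d(p,q)\le|\sigma(p)-v|+\varepsilon$.

**Lemma 3.3.** *Let $1/N<k<1$ and $0<\varepsilon\le(k-1/N)/(9\sqrt N)$. If $(M,\sigma)$ is an $(N,\varepsilon)$-model in $X$, then*
$$Tx=\{q\in M:|\sigma(q)-\sigma(x)-s|\le\varepsilon\}$$
*defines a $k$-strictly pseudononspreading mapping with $\rho(x)\ge1/2$ for all $x\in X$.*

*Proof.* Note that $\varepsilon<1/12$. For $v\in Y$, let $U_v=\{q\in M:|\sigma(q)-v|\le\varepsilon\}$, so that $Tx=U_{\sigma(x)+s}$. By (B), these sets are nonempty and
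$$\mathcal H(U_v,U_w)\le|v-w|+2\varepsilon.\tag{3.2}$$
By (A),
$$\operatorname{dist}(x,U_v)\ge|\sigma(x)-v|-2\varepsilon\quad\text{if }\operatorname{dist}(x,M)\le L.\tag{3.3}$$
Hence $\rho(x)\ge|s|-2\varepsilon>1/2$ for such $x$, while $\rho(x)>L$ for all other $x$. It remains to verify (1.1).

CASE 1: One of the two points, say $y$, satisfies $\operatorname{dist}(y,M)>L$. The right side of (1.1) is at least
$$(1-k)\operatorname{dist}^2(y,Tx)+k\operatorname{dist}^2(y,Ty)\ge L^2=4N.$$
By (3.2), the left side is at most $2(\sqrt N+2\varepsilon)^2\le4N$.

CASE 2: Both points are within distance $L$ of $M$. Put $w=\sigma(x)-\sigma(y)$. From (A) and (3.3),
$$d(x,y)\ge|w|-2\varepsilon,\qquad\min\{\rho(x),\rho(y)\}\ge|s|-2\varepsilon,$$
$$\operatorname{dist}(y,Tx)\ge|w+s|-2\varepsilon,\qquad\operatorname{dist}(x,Ty)\ge|w-s|-2\varepsilon.$$
If $0\le r\le\sqrt N$ and $\alpha\ge\max\{0,r-2\varepsilon\}$, then $\alpha^2\ge r^2-4\varepsilon\sqrt N$. Also, (3.2) gives $\mathcal H^2(Tx,Ty)\le|w|^2+5\varepsilon\sqrt N$. So the right side of (1.1) minus its left side is at least
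$$(1-k)\big(|w+s|^2+|w-s|^2-2|w|^2\big)+2k|s|^2-\big[4(2+k)+5(2-k)\big]\varepsilon\sqrt N.$$
By Lemma 3.1, this is at least $2(k-1/N)-18\varepsilon\sqrt N\ge0$. $\square$

**Lemma 3.4.** *For every $\varepsilon>0$, the space $\mathbb R^N$ has an $(N,\varepsilon)$-model in which* (A) *holds with $3\sqrt N$ in place of $L$.*

*Proof.* The torus $Y$ is diffeomorphic to $(S^1)^{N-1}$, which embeds smoothly in $\mathbb R^N$. Let $\varphi$ be an embedding given by Lemma 2.3, regarded as a $\Lambda$-periodic mapping on $V$. Its differential is uniformly continuous. Since $\varphi$ is a $C^1$ embedding of a compact manifold, there is $c>0$ with $\|\varphi(v)-\varphi(w)\|\ge c|v-w|$ for all $v,w$.

Put $K=7\sqrt N/c$ and $\eta=\varepsilon/(K+3\sqrt N)$. For a sufficiently large integer $n$, the mapping $\Phi(v)=n\varphi(v/n)$ satisfies
$$\|D\Phi(v)-D\Phi(w)\|\le\eta\quad\text{whenever }\|v-w\|\le K.\tag{3.4}$$
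Moreover, $\Phi$ is $n\Lambda$-periodic, each $D\Phi(v)$ is a linear isometry, and
$$c\operatorname{dist}(v-w,n\Lambda)\le\|\Phi(v)-\Phi(w)\|\le\|v-w\|.\tag{3.5}$$

For $x\in\mathbb R^N$, choose $\xi(x)\in V$ so that $\Phi(\xi(x))$ is a point of the compact set $\Phi(V)$ nearest to $x$. Let $\sigma(x)=\xi(x)+\Lambda$. By (3.5), $\sigma(\Phi(v))=v+\Lambda$ for all $v\in V$. Take an integer $r\ge\sqrt N/\varepsilon$, and let $M$ be the finite set $\Phi(r^{-1}\Lambda)$.

To prove (B), let $p=\Phi(\gamma)$ with $\gamma\in r^{-1}\Lambda$, and let $v\in Y$. Choose a representative $\tilde v\in V$ of $v$ with $\|\tilde v-\gamma\|=|\sigma(p)-v|$. By Lemma 3.1, some $\gamma'\in r^{-1}\Lambda$ is within $\varepsilon$ of $\tilde v$. Then $q=\Phi(\gamma')$ has the required properties.

To prove (A), let $x,y$ be within $3\sqrt N$ of $M$. Since $Y$ has diameter at most $\sqrt N$, we may assume that $\|x-y\|\le\sqrt N$. Put $v=\xi(x)$ and $w=\xi(y)$. Then $\|\Phi(v)-\Phi(w)\|\le7\sqrt N$. By (3.5), after changing $w$ by an element of $n\Lambda$, the vector $h=w-v$ has norm at most $K$.

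Let $z=D\Phi(v)h$, so that $\|z\|=\|h\|$. By (3.4), $\|\Phi(w)-\Phi(v)-z\|\le\eta\|h\|$. The nearest point property gives $x-\Phi(v)\perp z$ and $y-\Phi(w)\perp D\Phi(w)h$. Therefore
$$\begin{aligned}\langle y-x,z\rangle&=\langle y-\Phi(w),z-D\Phi(w)h\rangle+\langle\Phi(w)-\Phi(v),z\rangle\\&\ge-3\sqrt N\,\eta\|h\|+\|h\|^2-\eta\|h\|^2\\&\ge\|h\|(\|h\|-\varepsilon).\end{aligned}$$
Hence $|\sigma(x)-\sigma(y)|\le\|h\|\le\|x-y\|+\varepsilon$. $\square$

**Theorem 3.5.** *Let $X$ be a Hadamard space with $\dim X\ge N\ge2$, and let $1/N<k<1$. Then there is a $k$-strictly pseudononspreading mapping $T:X\to CB(X)$ whose values all lie in one finite set and which satisfies $\inf_{x\in X}\operatorname{dist}(x,Tx)>0$.*

*Proof.* Put $\varepsilon=(k-1/N)/(9\sqrt N)$. Inequality (1.1) is unaffected by rescaling the metric. By Lemma 3.3, it therefore suffices to find an $(N,\varepsilon)$-model in a rescaled copy of $X$.

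Let $(M_0,\sigma_0)$ be an $(N,\varepsilon/2)$-model in $\mathbb R^N$ given by Lemma 3.4. Regard $\mathbb R^N$ as a subset of the space $(X_\omega,d_\omega)$ of Lemma 2.2, and write $d_j=\lambda_jd$. Let $B$ be a closed ball of $\mathbb R^N$ containing $M_0$. Since geodesics in $X_\omega$ are unique, $B$ is closed and convex in $X_\omega$.

Choose $\eta>0$ with $2\sqrt{2L\eta+\eta^2}<\varepsilon/2$, and a finite $\eta$-dense subset $Q$ of $B$ containing $M_0$. Represent each $f\in Q$ by a sequence $(f_j)_{j\ge1}$ in $X$, and let $M_j=\{p_j:p\in M_0\}$. For $x\in X$, let $\Pi_jx$ be an element $f\in Q$ which minimizes $d_j(x,f_j)$. We claim that, for $\omega$-almost all $j$,
$$\|\Pi_jx-\Pi_jy\|\le d_j(x,y)+\frac\varepsilon2\quad\text{for all }x,y\text{ within }d_j\text{-distance }L\text{ of }M_j.\tag{3.6}$$

Otherwise, for $\omega$-almost all $j$ there are points $x_j,y_j$ violating (3.6). They define points $x,y\in X_\omega$ within distance $L$ of $M_0$. Since $Q$ is finite, there are $f,g\in Q$ with $\Pi_jx_j=f$ and $\Pi_jy_j=g$ for $\omega$-almost all $j$. Thus
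$$\|f-g\|\ge d_\omega(x,y)+\frac\varepsilon2.\tag{3.7}$$
The point $f$ is a nearest point of $Q$ to $x$, so $d_\omega(x,f)\le d_\omega(x,P_Bx)+\eta$. By Lemma 2.1(3),
$$\|f-P_Bx\|^2\le d_\omega^2(x,f)-d_\omega^2(x,P_Bx)\le2L\eta+\eta^2.$$
The same bound holds for $\|g-P_By\|^2$. As $P_B$ is nonexpansive, this contradicts (3.7) and proves the claim.

Since $Q$ is finite, we can now fix $j$ such that (3.6) holds, the points $f_j$ $(f\in Q)$ are distinct, and $d_j(f_j,g_j)\le\|f-g\|+\varepsilon/2$ for all $f,g\in Q$. Then $\Pi_jf_j=f$. Put $\sigma=\sigma_0\circ\Pi_j$. Property (B) for $(M_j,\sigma)$ follows from (B) for $(M_0,\sigma_0)$.

If $d_j(x,p_j)\le L$ with $p\in M_0$, then (3.6) gives $\|\Pi_jx-p\|\le L+\varepsilon/2\le3\sqrt N$. Hence (A) follows from (3.6) and Lemma 3.4. So $(M_j,\sigma)$ is an $(N,\varepsilon)$-model in $(X,d_j)$. $\square$

The next theorem shows that small $k$ does not require large dimension. It uses cones over graphs of large girth, which were used for a different purpose by Kondo [14].

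**Theorem 3.6.** *There is a compact Hadamard space $X_*$ with $\dim X_*=2$ on which the conclusion of Theorem 3.5 holds for every $k\in(0,1)$.*

*Proof.* Fix $N\ge3$ and put $\varepsilon=1/(9N\sqrt N)$. Let $\Gamma\subset Y$ be a finite $\varepsilon$-dense set with at least three points. Let $G_0$ be the complete graph on $\Gamma$, in which the edge $vw$ has length $|v-w|$. Sending each edge to a shortest path defines a nonexpansive mapping $G_0\to Y$. Choose $R>L$ so large that
$$2(R-L)\sin\frac{\ell}{2R}\ge\ell-\varepsilon\quad\text{for all }\ell\in[0,\sqrt N].\tag{3.8}$$

The graph $G_0$ has only finitely many nonconstant cyclically reduced closed edge paths of length less than $2\pi R$. Each represents a nontrivial conjugacy class in the fundamental group. This group is free, hence residually finite, so it has a normal subgroup of finite index which avoids all these classes. The corresponding covering graph $G$ is finite and connected, and has no cycle shorter than $2\pi R$. Let $\psi:G\to G_0\to Y$ be the composite mapping, which is nonexpansive.

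Let $X_N$ be the cone over $G$ from Lemma 2.4. Put
$$M=\{(R,g):g\text{ is a vertex of }G\},\qquad\sigma(r,g)=\psi(g)\quad(r>0),$$
and define $\sigma$ arbitrarily at the apex.

To check (B), let $p=(R,g)\in M$ and $v\in Y$. Choose $v'\in\Gamma$ within $\varepsilon$ of $v$. Lift the edge from $\psi(g)$ to $v'$ to an edge from $g$ to a vertex $g'$, taking $g'=g$ if $v'=\psi(g)$. Then $q=(R,g')$ satisfies $\sigma(q)=v'$ and
$$d(p,q)\le d_G(g,g')\le|\sigma(p)-v|+\varepsilon.$$

To check (A), let $x=(r,g)$ and $y=(r',g')$ be within distance $L$ of $M$, and put $\ell=|\sigma(x)-\sigma(y)|$. Then $r,r'\ge R-L>0$. Since $d_G(g,g')\ge\ell$ and $\ell/R<\pi$, the angle $\theta$ in Lemma 2.4 is at least $\ell/R$. By (3.8), $d(x,y)\ge\ell-\varepsilon$. Thus $(M,\sigma)$ is an $(N,\varepsilon)$-model in $X_N$.

Now rescale each $X_N$, $N\ge3$, to have radius $1/N$ about its apex, and let $X_*$ be obtained by identifying all the apexes. This space is compact. Every geodesic triangle lies in at most three of the cones, so $X_*$ is CAT(0) by the gluing theorem [5, Theorem II.11.1]. It is a countable union of compact two-dimensional polyhedra, so $\dim X_*=2$ by the countable sum theorem.

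Given $k\in(0,1)$, choose $N\ge2/k$, and rescale $X_*$ so that $X_N$ has its original size. Points outside $X_N$ are at distance greater than $L$ from $M$. Hence any extension of $\sigma$ gives an $(N,\varepsilon)$-model in the whole space. Since $k-1/N\ge1/N$, Lemma 3.3 applies. $\square$

We now turn to existence, beginning with dimension one.

**Theorem 3.7.** *A complete $\mathbb R$-tree $X$ without geodesic rays has property $(F_k)$ for every $k\in[0,1)$.*

*Proof.* Suppose that $T$ satisfies (1.1) and has no fixed point, so that $\rho>0$ everywhere. Choose $c\in(0,1)$ with $1+3c<(1-c)\sqrt{2-k}$. Starting from any $x_0\in X$ and $u_0\in Tx_0$, we construct points with
$$u_n\in Tx_n,\qquad x_n\in[x_0,u_n].\tag{3.9}$$

Given $x_n$ and $u_n$, put $a=\rho(x_n)$. Let $x_{n+1}$ be the point of $[x_n,u_n]$ at distance $ca$ from $x_n$, and put $b=\rho(x_{n+1})$. By (1.1),
$$(2-k)\mathcal H^2(Tx_n,Tx_{n+1})\le(ca)^2+(a+ca)^2+(b+ca)^2\le(1+3c)^2(a+b)^2.$$
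Hence there is $u_{n+1}\in Tx_{n+1}$ with
$$d(u_n,u_{n+1})<(1-c)(a+b)\le d(u_n,x_{n+1})+d(x_{n+1},u_{n+1}).$$
Thus $x_{n+1}\notin[u_n,u_{n+1}]$. But
$$x_{n+1}\in[x_0,u_n]\subset[x_0,u_{n+1}]\cup[u_{n+1},u_n],$$
so (3.9) holds for $n+1$.

The segments $[x_0,x_n]$ increase, and their lengths are $c\sum_{i<n}\rho(x_i)$. Since $X$ contains no ray, the series $\sum\rho(x_i)$ converges. So $x_n$ converges to some $p\in X$, and $\operatorname{dist}(p,Tx_n)\to0$. Consequently, $\liminf_n\mathcal H(Tx_n,Tp)\ge\rho(p)$. Applying (1.1) to $x_n$ and $p$ and letting $n\to\infty$, we obtain $(2-k)\rho^2(p)\le\rho^2(p)$. Hence $\rho(p)=0$, a contradiction. $\square$

**Theorem 3.8.** *Let $X$ be a bounded Hadamard space and $k\in[0,1)$. Every $k$-strictly pseudononspreading mapping $T:X\to CB(X)$ with a global key has a fixed point. In particular, every single-valued $k$-strictly pseudononspreading self-mapping of $X$ has one.*

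*Proof.* Let $a$ be a global key, and let $tx$ be its gate in $Tx$. We first prove a variant of a lemma of Markin [17]:
$$d(tx,ty)\le\mathcal H(Tx,Ty).\tag{3.10}$$
We may assume that $d(a,tx)\le r:=d(a,ty)$. Let $B$ be the closed ball of radius $r$ about $a$. For $z\in Ty$, we have $d(z,ty)=d(z,a)-r$, so $P_Bz=ty$. Since $tx\in B$ and $P_B$ is nonexpansive, $d(tx,ty)\le d(tx,z)$. Taking the infimum over $z$ proves (3.10). As $tx\in Tx$, it follows that the single-valued mapping $t$ also satisfies (1.1).

Let $\Delta$ be the diameter of $X$, and put
$$S(x,y)=d^2(x,y)+d^2(x,tx)+d^2(y,ty)-d^2(tx,ty).$$
Inserting Lemma 2.1(2), with $u=tx$ and $v=ty$, into (1.1) for $t$ gives
$$S(x,y)\ge(1-k)\big(d(tx,ty)-d(x,y)\big)^2.$$
Therefore
$$d^2(y,ty)\le S(x,y)+d^2(tx,ty)-d^2(x,y)\le S(x,y)+2\Delta\sqrt{\frac{S(x,y)}{1-k}}.\tag{3.11}$$

Fix an integer $m\ge1$ and put $\beta=1/m$. Starting from any $x_0$, let $x_{n+1}=(1-\beta)x_n\oplus\beta\,tx_n$. Let $y=y_m$ minimize $m^{-2}\sum_{n<m^2}d^2(x_n,\cdot)$. By Lemma 2.1(1),
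$$\frac{d^2(x_{n+1},ty)-d^2(x_n,ty)}\beta\le-S(x_n,y)+\big[d^2(x_n,y)+d^2(y,ty)-d^2(x_n,ty)\big]+\beta\Delta^2.$$
We average this over $0\le n<m^2$. The left side telescopes, and its average is at least $-\Delta^2/m$. By Lemma 2.1(4), the bracket has nonpositive average. Thus $S(x_n,y_m)\le2\Delta^2/m$ for some $n$, and (3.11) shows that $d(y_m,ty_m)\to0$ as $m\to\infty$.

Let $p$ minimize $E=\limsup_md^2(y_m,\cdot)$. Inequality (1.1) for $t$, applied to $y_m$ and $p$, gives
$$d^2(y_m,tp)\le d^2(y_m,p)+k\,d^2(p,tp)+o(1).$$
By Lemma 2.1(4),
$$E(p)+d^2(p,tp)\le E(tp)\le E(p)+k\,d^2(p,tp).$$
Since $k<1$, we conclude that $p=tp\in Tp$. $\square$

To show that the restriction $k>0$ in our counterexamples is necessary, we include the case $k=0$. The first part of the proof is in the spirit of the approximate fixed point theorem of [2] for single-valued mappings. The second part follows the pattern of Goebel's proof [8] of the Browder–Göhde–Kirk theorem.

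**Proposition 3.9.** *Every bounded Hadamard space $X$ has property $(F_0)$.*

*Proof.* Let $T:X\to CB(X)$ be nonspreading. Put $h=\mathcal H(Tx,Ty)$ and $e=\operatorname{dist}(y,Tx)$. Then $2h^2\le e^2+(h+\rho(x))^2$, that is, $(h-\rho(x))^2\le e^2+2\rho^2(x)$. Hence
$$\mathcal H(Tx,Ty)\le\operatorname{dist}(y,Tx)+3\rho(x).\tag{3.12}$$
For $u\in Tx$ and $v\in Ty$, comparing both $Tx$ and $Ty$ with $Tu$ by (3.12) gives
$$\mathcal H(Tx,Ty)\le d(u,v)+3\rho(x)+3\rho(y).\tag{3.13}$$

Next, let $A(i,j)$, $i,j\ge0$, be a bounded nonnegative array with
$$A(j,j)=0,\qquad2A(i+1,j+1)\le A(i+1,j)+A(i,j+1).\tag{3.14}$$
The numbers $\alpha_r=\limsup_jA(j+r,j)$ satisfy $\alpha_0=0$ and $2\alpha_r\le\alpha_{r+1}+\alpha_{r-1}$ for $r\ge1$. So $\alpha_r\ge r\alpha_1$, and boundedness forces $A(j+1,j)\to0$.

For any orbit $w^{j+1}\in Tw^j$, the array $A(i,j)=\mathcal H^2(Tw^i,Tw^j)$ satisfies (3.14), and $\rho^2(w^{j+1})\le A(j+1,j)$. In particular, $\inf\rho=0$.

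Fix $o\in X$ and put
$$\Theta(x)=\sup_{z\in Tx}d^2(o,z),\qquad\mu=\lim_{\delta\downarrow0}\ \inf\{\Theta(x):\rho(x)\le\delta\}.$$
Choose $x_n$ with $\rho(x_n)\to0$ and $\Theta(x_n)\to\mu$. We claim that $\{Tx_n\}$ is a Cauchy sequence.

Otherwise, there are subsequences $\{p_n\}$ and $\{q_n\}$ of $\{x_n\}$ with $\mathcal H(Tp_n,Tq_n)\to2r>0$. Choose a point of $Tp_n$ and a point of $Tq_n$ at distance at most $2r+o(1)$, and let $w_n^0$ be their midpoint. Choose $w_n^{j+1}\in Tw_n^j$ for $j\ge0$. By (3.12) and induction, for each fixed $j$,
$$\mathcal H(Tw_n^j,Tp_n)\le r+o(1),\qquad\mathcal H(Tw_n^j,Tq_n)\le r+o(1)\qquad(n\to\infty).$$
So each $z\in Tw_n^j$ is within $r+o(1)$ of some $u\in Tp_n$ and some $v\in Tq_n$, while $d(u,v)\ge2r-o(1)$ by (3.13). By Lemma 2.1(1), the midpoint $c$ of $[u,v]$ satisfies $d(z,c)=o(1)$ and $d^2(o,c)\le\mu-r^2+o(1)$. These estimates are uniform in $z$. Hence
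$$\limsup_n\Theta(w_n^j)\le\mu-r^2\quad\text{for every }j.\tag{3.15}$$

The array $\limsup_n\mathcal H^2(Tw_n^i,Tw_n^j)$ also satisfies (3.14). Therefore $\limsup_n\rho(w_n^j)\to0$ as $j\to\infty$. Together with (3.15), this gives points $w$ with $\rho(w)$ arbitrarily small and $\Theta(w)\le\mu-r^2/2$. This contradicts the definition of $\mu$.

Thus $Tx_n$ converges to some $C\in CB(X)$. For $z\in C$, inequality (3.12) gives $\mathcal H(Tx_n,Tz)\to0$. Hence $z\in C=Tz$. $\square$

We obtain the following consequences.

**Corollary 3.10.** *Let $1/2<k<1$. A Hadamard space $X$ has property $(F_k)$ if and only if it is an $\mathbb R$-tree without geodesic rays.*

*Proof.* Sufficiency is Theorem 3.7. If $X$ is not an $\mathbb R$-tree, then $\dim X\ge2$, and Theorem 3.5 applies with $N=2$.

Suppose that $X$ contains a ray $\gamma:[0,\infty)\to X$. Write the projection of $x$ onto the ray as $\gamma(\tau(x))$, and let $Tx=\{\gamma(\tau(x)+1)\}$. This mapping has no fixed point. With $\delta=\tau(x)-\tau(y)$, the left side of (1.1) equals $(2-k)\delta^2$. Since the projection is nonexpansive, the right side is at least
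$$k\delta^2+(1-k)\big[(\delta+1)^2+(\delta-1)^2\big]\ge(2-k)\delta^2.$$
So $(F_k)$ fails. $\square$

**Corollary 3.11.** *Let $X$ be the space $X_*$, or a bounded Hadamard space of infinite geometric dimension, such as the closed unit ball of $\ell^2$. Then $X$ has property $(F_k)$ if and only if $k=0$.*

*Proof.* Combine Proposition 3.9 with Theorems 3.5 and 3.6. $\square$

## 4. Application and Numerical Examples

### 4.1. Minimization and fixed point problem

Let $f_1,\dots,f_m$ be proper, convex and lower semicontinuous functions on a Hadamard space $X$, and let $C=\bigcap_j\operatorname{argmin}f_j$. For one mapping $T$, the problem studied in [1] is to find a point of $\Omega=F(T)\cap C$.

**Theorem 4.1.** *Assume that $C$ is nonempty and bounded.*

1. *Let $T:X\to CB(X)$ be $k$-strictly pseudononspreading, with $Tx\subset C$ for $x\in C$. Then $\Omega\ne\emptyset$ if $k=0$, or $C$ is an $\mathbb R$-tree, or $T$ has a global key.*
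2. *If $\dim C\ge N\ge2$ and $1/N<k<1$, there is a $k$-strictly pseudononspreading mapping on $X$ whose values are finite subsets of $C$ and for which $\Omega=\emptyset$.*

*Proof.* The set $C$ is closed and convex, hence a bounded Hadamard space. The first two cases of (1) follow from Proposition 3.9 and Theorem 3.7. In the third case, the gate selection $t$ maps $C$ into $C$. It satisfies (1.1) by (3.10), whose proof does not use boundedness. So Theorem 3.8 applies to $t|_C$.

For (2), let $T_0$ be given by Theorem 3.5 on $C$, and put $T=T_0\circ P_C$. Since $P_C$ is nonexpansive and fixes $C$ pointwise, each distance on the right of (1.1) for $T,x,y$ is at least the corresponding distance for $T_0,P_Cx,P_Cy$. Thus $T$ satisfies (1.1), and $F(T)=F(T_0)=\emptyset$. $\square$

### 4.2. Numerical examples

For large $k$, the classical device of deleting an arc from a circle gives an example that can be checked by hand.

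**Example 4.2.** Let $X$ be the closed unit disc of $\mathbb R^2$. Put $\nu(x)=x/\|x\|$ for $x\ne0$, put $\nu(0)=e_1$, and let
$$Tx=\{z:\|z\|=1,\ \langle z,\nu(x)\rangle\le1/2\}.$$
Every point of the unit circle is within distance $1$ of every value, so $\mathcal H(Tx,Ty)\le1$. Also, $\rho^2(x)=\|x\|^2-\|x\|+1\ge3/4$. Hence $T$ has no fixed point, and (1.1) holds when $2-k\le3k/2$, that is, for $4/5\le k<1$.

The next example shows that convexity of the values cannot replace the global key in Theorem 3.8.

**Example 4.3.** Let $(3-\sqrt5)/2<k<1$. Then $2-k<1+2k-k^2$, so there is $\varepsilon\in(0,1)$ with
$$(2-k)(1+\varepsilon^2)\le(1-\varepsilon)^2(1+2k-k^2).\tag{4.1}$$
Consider the bounded closed convex sets
$$X=\{x\in\ell^2:0\le x_i\le1\text{ for all }i,\ \|x\|\le1/\varepsilon\},\qquad U_j=\{x\in X:x_j=1\}.$$
Let $j(x)$ be the least $j$ such that $x_i\le\varepsilon$ for all $i\ge j$, and put $Tx=U_{j(x)}$. Then $\rho\ge1-\varepsilon$, so $T$ has no fixed point.

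For $x\in X$, the point $e_j+\sqrt{1-\varepsilon^2}\,(x-x_je_j)$ lies in $U_j$, and its squared distance from $x$ is at most $1+\varepsilon^2$. Hence $\mathcal H^2(Tx,Ty)\le1+\varepsilon^2$.

To verify (1.1), we may assume that $i=j(x)<j(y)$. Then $\operatorname{dist}(x,Ty)\ge1-\varepsilon$, and
$$k\|x-y\|^2+(1-k)\operatorname{dist}^2(y,Tx)\ge k(y_i-x_i)^2+(1-k)(1-y_i)^2\ge k(1-k)(1-\varepsilon)^2.$$
So the right side of (1.1) is at least $(1-\varepsilon)^2[k(1-k)+(1-k)+2k]$, and (1.1) follows from (4.1).

### 4.3. Conclusion

For multi-valued $k$-strictly pseudononspreading self-mappings of a bounded Hadamard space, the assumption $F(T)\ne\emptyset$ is automatic on $\mathbb R$-trees, for $k=0$, and in the presence of a global key. In general it is a real restriction for every $k\in(0,1)$, even for finite values on a compact two-dimensional space.

Two questions are not settled here. We do not know whether the Euclidean ball of dimension $N\ge2$ has $(F_k)$ for some $k\in(0,1/N]$. We also do not know whether convex-valued counterexamples on bounded Hadamard spaces exist for $0<k\le(3-\sqrt5)/2$.
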